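\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}

\title{Learning Ferromagnetic Restricted Boltzmann Machines\\ via a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricted Boltzmann Machines (RBMs) are among the most basic graphical models with latent variables. Bresler, Koehler and Moitra proved that a greedy algorithm learns ferromagnetic RBMs of bounded degree from logarithmically many samples in nearly quadratic time. Their analysis rests on the submodularity of an influence function, which they deduce from the Griffiths--Hurst--Sherman (GHS) inequality.

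We give a short, self-contained proof, with the same sample complexity and running time, that needs neither the GHS inequality nor submodularity. We open random edges between minus spins. The distance of the greedy algorithm from its goal is then controlled by a union of events, one for each missing neighbor, and selecting a neighbor gains at least half the weight of its event. The same picture improves the dependence on the minimum edge weight $\alpha$ from $\alpha^{-\Theta(d)}$ to $\alpha^{-4}$, where $d$ is the two-hop degree.
\end{abstract}

\section{Introduction}

\subsection{Background}

Learning a graphical model means finding, from samples, the few variables on which each variable directly depends. For fully observed Ising models of bounded degree on $n$ nodes, this can be done with $O(\log n)$ samples in nearly quadratic time \cite{Bresler,KM}. Latent variables make the problem harder, because summing them out creates interactions of higher order. The standard example is the Restricted Boltzmann Machine, an Ising model on a bipartite graph in which one side $X$ is observed and the other side $Y$ is hidden.

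Bresler, Koehler and Moitra \cite{BKM} showed that learning general RBMs is as hard as learning sparse parities with noise. Their main theorem is that \emph{ferromagnetic} RBMs, whose weights and fields are nonnegative, can be learned efficiently. To find the neighbors of an observed node $i$, they greedily grow a set $S$ so as to maximize the influence
\[ I(S)=\E[X_i \mid X_j=+1 \text{ for all } j\in S], \]
and then discard the redundant elements. Each round may halve the number of usable samples, so it is essential that the algorithm converge geometrically. They prove this by showing that $I$ is submodular. For that they invoke the GHS inequality \cite{GHS}, convert it by a ghost vertex into a sign condition on the third derivatives of the log-partition function, and integrate over the external fields.

Later work has enlarged the class of learnable models. Goel \cite{Goel} allows fields of both signs and replaces GHS by a covariance bound and an entropy argument. That argument does not give geometric convergence, and its sample complexity is doubly exponential in the total weight at a node. The algorithms of \cite{BB,GKK} allow weights of both signs, but the exponent of $n$ in their running times depends on the model. We know of no proof of the bounds in \cite{BKM} that avoids GHS. This suggests a question: \emph{Is there an elementary reason why the greedy algorithm converges geometrically?}

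\subsection{Our Results}

We show that a union bound is such a reason, and obtain a new proof of the main theorem of \cite{BKM}.

\begin{theorem}[Informal]
Consider a ferromagnetic RBM with $n$ observed nodes, bounded degree, bounded fields, and edge weights bounded above and below. From $O(\log n)$ samples and in time $O(n^2\log n)$, one can recover the graph of the Markov random field on the observed nodes and estimate all of its coefficients.
\end{theorem}

\noindent The two halves are Theorems~\ref{thm:greedy} and~\ref{thm:count}. Corollary~\ref{cor:original} checks that they give the explicit sample size, running time and error bound of \cite[Theorems 6.6 and 6.10]{BKM}. We use the same greedy algorithm with the same threshold. We run its loop up to twice as long, which turns out to require no additional samples.

Here is the idea. Open each edge between two minus spins with probability $1-e^{-4J}$, where $J$ is its weight. Let $E_j$ be the event that $i$ and $j$ have open edges to a common hidden node, and measure progress by the odds that $X_i=-1$. Up to a common normalization, Theorem~\ref{thm:cover} says that
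\[ \text{distance from the optimum}\le \sum_j \Pr(E_j),
\qquad \text{gain from selecting } j\ge \tfrac12\Pr(E_j). \]
Only the two-hop neighbors of $i$ appear in the sum. If there are $d$ of them, one of them removes a $1/(2d)$ fraction of the distance.

This replaces the route from GHS through continuous and discrete submodularity. It also replaces the separate argument in \cite{BKM} that every neighbor has a noticeable gain, since we need only bound the probability that two edges are open. For the coefficients, we replace kernel regression by counting. The only correlation property we use is that raising the fields makes plus spins more likely, and we include its short proof. The only results we quote are the Hoeffding and Chernoff bounds.

The events $E_j$ also give a quantitative improvement.

\begin{theorem}[Informal]
The number of greedy rounds can be bounded independently of the minimum edge weight $\alpha$. The sample complexity then grows as $\alpha^{-4}$ rather than $\alpha^{-\Theta(d)}$.
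\end{theorem}

\noindent This is Theorem~\ref{thm:improved}, which is not needed for the main result.

\subsection{Further Discussion}

Several ingredients have a history. The algorithm, and the plan of proving geometric convergence and then pruning, come from \cite{BKM}. The geometric recursion goes back to Nemhauser, Wolsey and Fisher \cite{NWF}, and Das and Kempe \cite{DK} showed that a weak form of submodularity suffices for it. Goel \cite{Goel} suggested weak submodularity as an approach to RBMs with arbitrary fields. Our open edges are the classical Mayer expansion of a lattice gas, read as a coupling in the manner of Edwards and Sokal \cite{ES}. Explaining greedy influence maximization by random open edges is an idea of Kempe, Kleinberg and Tardos \cite{KKT}, who used it for cascades in networks. Our contribution is Theorem~\ref{thm:cover} and its application.

The argument uses the two-layer structure. It does not prove exact submodularity, or the further theorem of \cite{BKM} on Ising models with edges between hidden nodes. It would be interesting to find a similar proof in that setting.

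\section{Preliminaries}

We write $i,j,v\in[n]$ for observed nodes and $a$ for a hidden node. We abbreviate $S\cup\{j\}$ to $S+j$ and $S\setminus\{j\}$ to $S-j$. Logarithms are natural, and $\sigma(t)=1/(1+e^{-t})$.

\begin{defn}
A \emph{ferromagnetic RBM} is a distribution on $\{\pm1\}^n\times\{\pm1\}^m$ of the form
\[ \Pr(X=x,Y=y)\propto \exp\Big(\sum_{v,a}J_{va}x_vy_a+\sum_v h_vx_v+\sum_a h_ay_a\Big), \qquad J,h\ge0. \]
Its \emph{edges} are the pairs $va$ with $J_{va}>0$. Put $b_v=h_v+\sum_aJ_{va}$ and $b_a=h_a+\sum_vJ_{va}$. The RBM is \emph{$(\alpha,\beta)$-nondegenerate} if every edge has weight at least $\alpha$ and all $b_v$ and $b_a$ are at most $\beta$.
\end{defn}

\begin{defn}
The \emph{two-hop neighborhood} $\mathcal N_2(i)$ consists of the observed nodes $j\neq i$ that share a hidden neighbor with $i$. The \emph{two-hop degree} is $d=\max_i|\mathcal N_2(i)|$.
\end{defn}

Throughout, we fix an $(\alpha,\beta)$-nondegenerate ferromagnetic RBM with $d\ge1$, a failure probability $\delta\in(0,1)$, and the constants
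\[ s=\sigma(-2\beta),\qquad \eta=\alpha^2\sigma(-2\beta)(1-\tanh\beta)^2=4\alpha^2s^3. \]
Let $D=\{a:Y_a=-1\}$. Given either layer, the spins of the other are independent, and
\begin{equation}\label{eq:cond}
\Pr(X_v=-1\mid Y)=\sigma\Big(4\sum_{a\in D}J_{va}-2b_v\Big),\qquad
\Pr(Y_a=-1\mid X)=\sigma\Big(4\sum_{v:X_v=-1}J_{va}-2b_a\Big).
\end{equation}
In particular, each spin takes each value with probability at least $s$, whatever the other spins are.

Summing out $Y$ gives $\Pr(X=x)\propto e^{f(x)}$, with the \emph{potential}
\[ f(x)=\sum_vh_vx_v+\sum_a\log\cosh\Big(h_a+\sum_vJ_{va}x_v\Big)+\text{const}
=\sum_{T\neq\emptyset}\hat f(T)\prod_{v\in T}x_v . \]
The monomials containing $x_i$ involve only $\mathcal N_2(i)+i$. So the law of $X_i$ given the other observed spins depends only on those in $\mathcal N_2(i)$. By Corollary~\ref{cor:gain} below it depends on each of them. Thus $\mathcal N_2(i)$ is the Markov blanket of $i$, which is the definition used in \cite{BKM}.

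Let $\Pr_S$ denote probability conditioned on $X_v=+1$ for all $v\in S$. The next lemma is a standard case of the inequalities of \cite{FKG,Holley}.

\begin{lemma}\label{lem:mono}
Let $S\subseteq[n]$.
\begin{enumerate}
\item[(a)] The $\Pr_S$-probability that a given spin equals $+1$ is at least $1/2$, and is nondecreasing in $S$.
\item[(b)] The function $q(A)=\Pr_S(A\subseteq D)$ satisfies $q(A)q(B)\le q(A\cup B)q(A\cap B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Allow fields of either sign, and regard conditioning on a spin as giving it the field $\pm\infty$. Given fields $h\le h'$, start both models in the same state and resample the two layers alternately, using the same uniform random variables. Since $J\ge0$, the first configuration stays below the second. Each chain converges to the law of its model, so increasing events are at least as likely under $h'$ as under $h$.

This gives the monotonicity in (a). For the bound $1/2$, compare the fields of $\Pr_S$ with their negatives, which give the law of $(-X,-Y)$. Part (b) is the comparison $\Pr_S(B\subseteq D\mid A\cap B\subseteq D)\le\Pr_S(B\subseteq D\mid A\subseteq D)$.
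\end{proof}

We also use two tail bounds for the average $\widetilde p$ of $t$ independent Bernoulli$(p)$ variables. For $0<\gamma\le1$,
\[ \Pr(|\widetilde p-p|>\gamma)\le2e^{-2t\gamma^2}\ \ \text{(Hoeffding)},\qquad
\Pr(|\widetilde p-p|>\gamma p)\le2e^{-tp\gamma^2/3}\ \ \text{(Chernoff)}. \]

\section{A Union Bound for Influence in RBMs}

After sampling $(X,Y)$, declare each edge $va$ with $X_v=Y_a=-1$ to be \emph{open} with probability $1-e^{-4J_{va}}$, independently. All other edges are closed. Given either layer, the nodes of the other layer, each taken together with its edges, are still independent.

For a set $A$ of hidden nodes, let $F_v(A)$ be the event that $X_v=-1$ and the open edges at $v$ lead exactly to $A$. These events partition $\{X_v=-1\}$. The opening probability is chosen so that flipping $X_v$ has a cost that does not depend on the rest of the configuration.

\begin{lemma}\label{lem:flip}
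There are constants $w_v(A)\ge0$ such that, for every event $G$ determined by $Y$ and by the spins and edges of the observed nodes other than $v$,
\[ \Pr(F_v(A),\,G)=w_v(A)\,\Pr(X_v=+1,\ A\subseteq D,\ G). \]
In particular, the same identity holds for $\Pr_S$ when $v\notin S$.
\end{lemma}
\begin{proof}
Condition on $Y$, so that $G$ factors out of both sides. Both sides vanish unless $A\subseteq D$. In that case \eqref{eq:cond} gives
\[ \frac{\Pr(F_v(A)\mid Y)}{\Pr(X_v=+1\mid Y)}
=e^{-2b_v}\prod_{a\in D}e^{4J_{va}}\prod_{a\in A}(1-e^{-4J_{va}})\prod_{a\in D\setminus A}e^{-4J_{va}}
=e^{-2b_v}\prod_{a\in A}(e^{4J_{va}}-1), \]
which does not depend on $Y$.
\end{proof}

Fix an observed node $i$ and write $N=\mathcal N_2(i)$. For $S\subseteq[n]-i$, define
\[ p(S)=\Pr_S(X_i=+1),\qquad I(S)=2p(S)-1,\qquad r(S)=\frac{1-p(S)}{p(S)}. \]
Maximizing the influence $I$ is the same as minimizing the odds $r$. By Lemma~\ref{lem:mono}(a), $r$ takes values in $(0,1]$ and is nonincreasing. Its minimum $r^*=r([n]-i)$ is attained whenever $S\supseteq N$.

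For $j\ne i$, let $E_j$ be the event that $i$ and $j$ have open edges to a common hidden node, and put
\[ c_j(S)=\Pr_S(E_j)/p(S). \]
Note that $c_j(S)=0$ unless $j\in N\setminus S$.

\begin{theorem}\label{thm:cover}
For every $S\subseteq[n]-i$:
\begin{enumerate}
\item[(1)] $r(S)-r^*\le\sum_{j\in N}c_j(S)$;
\item[(2)] $r(S)-r(S+j)\ge\frac12c_j(S)$ for every $j\in N\setminus S$;
\item[(3)] $\Pr_S(E_j)\ge4\eta$ for every $j\in N\setminus S$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $G_A$ be the event that no observed node other than $i$ has an open edge into $A$. By Lemma~\ref{lem:flip},
\[ \Pr_S(X_i=-1,\text{ no $E_j$ occurs})=\sum_A\Pr_S(F_i(A),\,G_A)=\sum_Aw_i(A)\,\Pr_S(X_i=+1,\ A\subseteq D,\ G_A). \]
Fix $x$ with $x_i=+1$, and put $t_a=4\sum_{v:x_v=-1}J_{va}\ge0$. By \eqref{eq:cond},
\[ \Pr(A\subseteq D,\ G_A\mid X=x)=\prod_{a\in A}\sigma(t_a-2b_a)e^{-t_a}
\le\prod_{a\in A}\sigma(-2b_a)=\Pr_{[n]}(A\subseteq D). \]
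So the sum above is at most $p(S)\sum_Aw_i(A)\Pr_{[n]}(A\subseteq D)$. This equals $p(S)r^*$, by Lemma~\ref{lem:flip} for $\Pr_{[n]-i}$. The union bound now gives $1-p(S)\le p(S)r^*+\sum_j\Pr_S(E_j)$. Divide by $p(S)$.

\medskip
(2) Write $\pi_{++},\pi_{+-},\pi_{-+},\pi_{--}$ for the law of $(X_i,X_j)$ under $\Pr_S$, and let $q(A)=\Pr_{S+i+j}(A\subseteq D)$. Applying Lemma~\ref{lem:flip} at $i$, at $j$, and at both nodes gives
\begin{gather*}
\pi_{-+}=\pi_{++}\sum_Aw_i(A)q(A),\qquad \pi_{+-}=\pi_{++}\sum_Bw_j(B)q(B),\\
\Pr_S(F_i(A),\,F_j(B))=\pi_{++}\,w_i(A)w_j(B)\,q(A\cup B).
\end{gather*}
Hence, by Lemma~\ref{lem:mono}(b),
\[ \frac{\pi_{-+}\pi_{+-}}{\pi_{++}}\le\sum_{A,B}\Pr_S(F_i(A),\,F_j(B))\,q(A\cap B)\le\pi_{--}-\tfrac12\Pr_S(E_j). \]
The last step holds because the pairs with $A\cap B\neq\emptyset$ make up exactly the event $E_j$, and for these pairs $q(A\cap B)\le\frac12$ by Lemma~\ref{lem:mono}(a). Now add $\pi_{-+}$ to both ends and divide by $p(S)=\pi_{++}+\pi_{+-}$. The left end becomes $\pi_{-+}/\pi_{++}=r(S+j)$, and the right end becomes $r(S)-\frac12c_j(S)$.

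\medskip
(3) Let $a$ be a common neighbor of $i$ and $j$. We have $\Pr_S(Y_a=-1)\ge s$. Given any $Y$ with $Y_a=-1$, the edges $ia$ and $ja$ are independent. If one of them has weight $z\in[\alpha,\beta]$, then by \eqref{eq:cond} it is open with probability at least
\[ \sigma(4z-2\beta)(1-e^{-4z})=\frac{2\sinh 2z}{e^{2z}+e^{2\beta-2z}}\ge\frac{4\alpha}{1+e^{2\beta}}=4\alpha s. \]
Thus $\Pr_S(E_j)\ge s(4\alpha s)^2=4\eta$.
\end{proof}

\begin{corollary}\label{cor:gain}
If $j\in N\setminus S$, then $r(S)-r(S+j)\ge2\eta$ and $I(S+j)-I(S)\ge2\eta$.
\end{corollary}
\begin{proof}
By (2) and (3), $p(S)\,(r(S)-r(S+j))\ge2\eta$. Multiplying the left side by $1/p(S)\ge1$ gives the first difference, and multiplying it by $2p(S+j)\ge1$ gives the second.
\end{proof}

\section{Analysis of the Greedy Algorithm}

Suppose we have $M$ independent samples of $X$. Among those that equal $+1$ on $S$, let $\widetilde p(S)$ be the fraction with $X_i=+1$. Put $\widetilde I=2\widetilde p-1$ and $\widetilde r=1/\widetilde p-1$. The following is the algorithm of \cite{BKM}, with the number of rounds $K$ as a parameter.

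\medskip
\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Algorithm 1:} {\sc GreedyNbhd}$(i)$
\begin{enumerate}\itemsep0pt
\item Start with $S=\emptyset$.
\item Repeat $K$ times, or until $S=[n]-i$: add to $S$ a node $j\notin S+i$ that maximizes $\widetilde I(S+j)$.
\item Output $\{j\in S:\widetilde I(S)-\widetilde I(S-j)\ge\eta\}$.
\end{enumerate}
\vspace{-1ex}
\noindent\rule{\textwidth}{0.4pt}
\medskip

Let $\binom n{\le K}$ be the number of subsets of $[n]$ of size at most $K$.

\begin{lemma}\label{lem:sample}
Let $0<\epsilon\le\frac12$ and $M\ge20\cdot2^K\epsilon^{-2}\log\big(2n\binom n{\le K}/\delta\big)$. With probability at least $1-\delta$, the estimates $\widetilde I(S)$ and $\widetilde r(S)$ have error at most $\epsilon$ for all $i$ and all $S\subseteq[n]-i$ with $|S|\le K$.
\end{lemma}
\begin{proof}
Since $p(S)\ge\frac12$, it suffices that $|\widetilde p(S)-p(S)|\le\epsilon/5$. The number $M_S$ of samples that equal $+1$ on $S$ is binomial, with success probability at least $2^{-K}$ by Lemma~\ref{lem:mono}(a). Condition on $M_S$ and apply Hoeffding's bound, counting $M_S=0$ as a failure. The failure probability is at most
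\[ 2\,\E\big[e^{-2M_S\epsilon^2/25}\big]\le2\exp\big(-2^{-K}M(1-e^{-2\epsilon^2/25})\big)\le2\exp(-2^{-K}M\epsilon^2/20). \]
Take a union bound over $i$ and $S$.
\end{proof}

\begin{theorem}\label{thm:greedy}
Let $K=\lceil2d\log\frac1{2\eta}\rceil$ if $d\ge2$, and $K=1$ if $d=1$. Suppose that
\begin{equation}\label{eq:M}
M\ge500\cdot2^K(d/\eta)^2\log\Big(2n\tbinom n{\le K}/\delta\Big).
\end{equation}
Then, with probability at least $1-\delta$, {\sc GreedyNbhd}$(i)$ outputs $\mathcal N_2(i)$ for every $i$. The total running time is $O(MKn^2)$.
\end{theorem}
\begin{proof}
Assume the conclusion of Lemma~\ref{lem:sample} with $\epsilon=\eta/(5d)$. Let $S_t$ be the set after $t$ rounds.

Suppose that $N\not\subseteq S_t$. The best available decrease in $r$ is at least $2\eta$ by Corollary~\ref{cor:gain}. The algorithm minimizes $\widetilde r$, so it loses at most $2\epsilon$, which is at most a $1/(5d)$ fraction of that decrease. By parts (2) and (1) of Theorem~\ref{thm:cover},
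\begin{equation}\label{eq:step}
r(S_t)-r(S_{t+1})\ge\Big(1-\frac1{5d}\Big)\frac{\max_jc_j(S_t)}2\ge\Big(1-\frac1{5d}\Big)\frac{r(S_t)-r^*}{2d}.
\end{equation}
So this round multiplies $r-r^*$ by at most $1-\frac1{2d}+\frac1{10d^2}\le e^{-1/(2d)}$.

Initially $r-r^*<1$, and Corollary~\ref{cor:gain} shows that $r-r^*\ge2\eta$ as long as a node of $N$ is missing. Hence none is missing after $\lceil2d\log\frac1{2\eta}\rceil$ rounds. If $d=1$, one round is enough: when $N=\{j\}$, the choice $j$ gives $r^*$ and every other choice gives at least $r^*+2\eta$.

The final set $S$ therefore contains $N$. For $j\in S$, the difference $I(S)-I(S-j)$ is at least $2\eta$ if $j\in N$, and is zero otherwise. It is estimated to within $2\epsilon<\eta$, so Step 3 outputs $N$.

If we keep a list of the samples that equal $+1$ on the current set, each round takes time $O(Mn)$. Step 3 takes time $O(M|S|^2)=O(MKn)$. There are $n$ choices of $i$.
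\end{proof}

\subsection{Learning the Potential by Counting}

Once the neighborhoods are known, the coefficients of $f$ can be read from local frequencies. Estimators of this kind appear in \cite{AKN}, and for RBMs in \cite{GKK}.

\begin{theorem}\label{thm:count}
Let $L=\log(2^{d+2}n/\delta)$ and $M\ge12Ls^{-d-1}$. Given the two-hop neighborhoods and $M$ samples, one can compute in time $O(Mdn)$ a multilinear polynomial $g$ such that, with probability at least $1-\delta$,
\[ \|\hat g-\hat f\|_\infty^2\le12\,s^{-d-1}L/M. \]
\end{theorem}
\begin{proof}
Fix $i$ and let $U=\mathcal N_2(i)+i$. The monomials of $f$ that contain $x_i$ are supported in $U$. So $\log\Pr(X_U=z)$ is the sum of these terms plus a function that does not involve $z_i$. For $i\in T\subseteq U$, it follows that
\[ \hat f(T)=2^{-|U|}\sum_{z\in\{\pm1\}^U}\Big(\prod_{v\in T}z_v\Big)\log\Pr(X_U=z). \]
Define $\hat g(T)$ by this formula, with $i=\min T$ and empirical probabilities. Set $\hat g(T)=0$ if $T$ is empty or $T\not\subseteq U$.

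At most $2^{d+1}n$ probabilities occur, and each is at least $s^{d+1}$. By Chernoff's bound, with probability at least $1-\delta$ they all have relative error at most $\gamma=(3Ls^{-d-1}/M)^{1/2}\le\frac12$. Then every logarithm, and hence every coefficient, has error at most $2\gamma$. For each $i$, the counts and a fast Walsh--Hadamard transform take time $O(Md+2^dd)=O(Md)$.
\end{proof}

\subsection{Recovering the Original Bounds}

The proof is now complete, and it remains only to compare constants with \cite{BKM}. The formula there bounds the number of sets of size at most $k$ by $(en/k)^k$, and so presupposes $k\le n$. Theorems~\ref{thm:greedy} and~\ref{thm:count} have no such restriction.

\begin{corollary}\label{cor:original}
Let $k=d\log(4/\eta)\le n$, and suppose that
\[ M\ge M_0:=2^{2k+3}(d/\eta)^2\big(\log n+k\log(en/k)\big)\log(4/\delta). \]
In time $O(Mkn^2)$, and with probability at least $1-\delta$, one can recover every $\mathcal N_2(i)$ and find a polynomial $g$ with
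\[ \|\hat g-\hat f\|_\infty^2=O\left(\frac{\beta\,\sigma(-2\beta)^d}{2^{d/2}(1-\tanh^2\beta)^2}\sqrt{\frac{\log(Mn/\delta)}M}\right). \]
Like $f$, the polynomial $g$ has degree at most $d+1$.\footnote{The degree is printed as $d$ in \cite[Theorem 6.10]{BKM}, but $f$ already has degree $2$ when $d=1$.}
\end{corollary}
\begin{proof}
We apply both theorems with $\delta/2$ in place of $\delta$. Since $\eta\le4\beta^2e^{-6\beta}\le\min(\beta,\frac1{16})$, we have $k>4d$. Put $\Lambda=\log n+k\log(en/k)>4$ and $\ell=\log(4/\delta)>\log4$, so that $\Lambda+\ell\le\Lambda\ell$.

\emph{Neighborhoods.} For $d\ge2$ we have $K\le2k-2d\log8+1\le2k-7$. For $d=1$ we also have $K=1\le2k-7$. Moreover, $\binom n{\le K}\le(n/k)^K(1+k/n)^n\le(en/k)^{2k}$. So the right side of \eqref{eq:M} is at most $500\cdot2^{2k-7}(d/\eta)^2\cdot2\Lambda\ell\le M_0$.

\emph{Coefficients.} Here $L=\log(2^{d+3}n/\delta)\le\Lambda+\ell$, so $M/L\ge8\cdot4^k/\eta^2$. Since $4/\eta=\alpha^{-2}s^{-3}\ge s^{-2}$, we have $4^k\ge s^{-2d}$, and Theorem~\ref{thm:count} applies.

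Every node has at most $\beta/\alpha$ neighbors, so $d\le(\beta/\alpha)^2$. Also $s^{-0.1}\ge e^{0.2\beta}\ge\beta^2/50$. Together these give $4/\eta\ge(d/50)s^{-2.9}$. As $2.9\log4>4$, we get $4^k=(4/\eta)^{d\log4}=\Omega(2^ds^{-4d})$ with an absolute constant. Hence $\sqrt{L/M}=O(\beta s^{2d}2^{-d/2})$, and
\[ 12\,s^{-d-1}L/M=O\big(\beta s^{d-1}2^{-d/2}\sqrt{L/M}\big). \]
The claim follows from $(1-\tanh^2\beta)^2\le4s$ and $L\le\log(Mn/\delta)$.
\end{proof}

\subsection{Improving the Dependence on the Minimum Weight}

The running time in \cite[Theorem 6.6]{BKM} is also summarized there as $e^{O(\beta d-\log\alpha)}n^2\log n$. This does not follow from the formula for $M_0$, because $2^{2k}$ contains a factor $\alpha^{-\Theta(d)}$. The next theorem shows that this running time is nevertheless achievable for $\beta\ge1$.

\begin{theorem}\label{thm:improved}
Theorem~\ref{thm:greedy} also holds with $K=\lceil45d(1+\beta)\rceil$. In particular, all two-hop neighborhoods can be recovered from $M=e^{O(d(1+\beta))}\alpha^{-4}\log(n/\delta)$ samples in time $O(MKn^2)$.
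\end{theorem}
\begin{proof}
Toss the coins for all edges in advance, so that an edge is open when its coin succeeds and both of its spins are $-1$. Let $W_j$ be the probability that some hidden node has successful coins to both $i$ and $j$. Given the coins and such a node $a$, the event $E_j$ requires $X_i=-1$ and is implied by $X_i=X_j=Y_a=-1$. Since $r(S)\le1$, it follows that
\begin{equation}\label{eq:W}
s^3W_j\le c_j(S)\le W_j\qquad\text{for all } j\in N\setminus S.
\end{equation}

Consider the rounds that start with $N\not\subseteq S_t$. Assign to each its \emph{scale}, the number $\tau\in2^{\mathbb Z}$ with $\tau/2<\max_jc_j(S_t)\le\tau$. By \eqref{eq:step}, a round of scale $\tau$ decreases $r$ by at least $\tau/5$. Let $S^\tau$ be the set at the start of the first such round. By Theorem~\ref{thm:cover}(1), the number of rounds of scale $\tau$ is at most $5\sum_{j\in N}c_j(S^\tau)/\tau$.

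Fix $j$. By \eqref{eq:W}, the term $c_j(S^\tau)/\tau$ is at most $\min(1,W_j/\tau)$, and it vanishes when $\tau<s^3W_j$. Its sum over all scales is therefore at most $3\log_2(1/s)+3<9(1+\beta)$. So fewer than $45d(1+\beta)$ rounds start with a node of $N$ missing, and the final set contains $N$. The rest of the proof of Theorem~\ref{thm:greedy} is unchanged.
\end{proof}

\end{document}
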